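# Limits on Faster Matrix Scaling: Unequal Norms and Long Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix scaling algorithms of Allen-Zhu, Li, Oliveira and Wigderson spend about $N$ sweeps on the input, where $e^N$ bounds the scaling factors. We prove that this many sweeps are necessary, up to logarithmic factors, in two settings. In the first, the data are polynomially bounded, but rows are measured in $\ell_p$ and columns in $\ell_q$, for fixed $1\le p<q<\infty$. In the second, we prescribe ordinary row and column sums, but the data may have $O(N)$ bits. Both bounds hold for all randomized streaming algorithms with nearly linear memory, for constant-factor approximation, and for $N$ up to $n^{1/4-\Omega(1)}$.

For unequal norms we also find the accuracy at which the problem becomes sequential. Let $\Delta$ bound the number of nonzeros in a row or column, and let $\beta=1/p-1/q$. If the data are polynomially bounded and the targets can be met within a factor $1+\varepsilon$, then $\widetilde O(1/\varepsilon^2)$ sweeps meet them within $(1+O(\varepsilon))\Delta^{\beta/2}$. For large $\Delta$, meeting them within $\Delta^{\beta/2}/6$ is $\mathsf P$-hard, even for $0/1$ matrices with uniform targets.

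Finally, we extend the known $\widetilde O(mN)$ running time, for $m$ nonzeros and high accuracy, to unequal norms. The analysis uses no convex objective.

## 1 Introduction

In the *matrix scaling* problem, one multiplies the rows and columns of a non-negative matrix $A$ by positive numbers so that they reach prescribed sizes. Size usually means the sum of the entries. Allen-Zhu, Li, Oliveira and Wigderson [2] begin by observing that this covers every $\ell_p$ norm, since one can raise all entries to the power $p$. That observation needs the same exponent for rows and columns. It does not cover, say, prescribed row sums together with prescribed Euclidean column lengths.

Fix exponents $1\le p\le q<\infty$; the case $p>q$ follows by transposition. A *line* is a row or a column. Let $A$ have $n$ lines in total, $m$ nonzero entries, and at most $\Delta$ nonzeros per line. For $x=(u,v)\in\mathbb R^n$, put
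$$B(x)_{ij}=A_{ij}e^{v_j-u_i}.$$
Given positive *targets* $r,c$, we call $x$ an *$\alpha$-scaling* if row $i$ of $B(x)$ has $\ell_p$ norm in $[r_i/\alpha,\alpha r_i]$ and column $j$ has $\ell_q$ norm in $[c_j/\alpha,\alpha c_j]$, for all $i,j$. Its *diameter* is $\|x\|_\infty$. We write $\beta=1/p-1/q$.

Given a diameter bound $N$, each of the four algorithms in [2] has a term $mN$ in its running time, which pays for about $N$ sweeps over $A$. We ask whether fewer sweeps can suffice.

### 1.1 History and Prior Work

The reduction from $\ell_p$ norms to sums appears in Rothblum, Schneider and Schneider [20]; see also the survey [15]. For $p=q$, Cohen, Mądry, Tsipras and Vladu [8] obtained time $\widetilde O(mN)$ independently of [2]. Chen *et al.* [6] later obtained time $m^{1+o(1)}$ for polynomially bounded data and inverse-polynomial error. All these methods minimize a convex function. We know of no earlier complexity results for $p\ne q$.

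Lower bounds are known for the RAS (Sinkhorn) iteration [14], for the number of entries read [12], and for the diameter in tensor scaling [9]. None of them bounds the number of sweeps of an arbitrary algorithm. The perfect matching bound of Guruswami and Onak [13] does: testing asymptotic scalability in nearly linear memory needs $\Omega(\log n/\log\log n)$ passes.

The closest earlier work is by Assadi, Chen and Khanna [4]. They showed that an exact weighted minimum $s$-$t$ cut needs $\Omega(n^2/L^5)$ space with $L$ passes. Their proof, like the $\mathsf P$-completeness proof for maximum flow [10], uses capacities that vary geometrically from layer to layer. We borrow this device for ordinary sums, and show that unequal norms make it unnecessary. A threshold between parallel and $\mathsf P$-hard approximation was found earlier for high-degree subgraphs by Anderson and Mayr [3].

### 1.2 Our Improvements Over Known Results

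| Case | Factor sought | Upper bound | Lower bound | Theorems |
|---|---|---|---|---|
| $p<q$, polynomial data | $e^{4\varepsilon}\Delta^{\beta/2}$ | $\widetilde O(1/\varepsilon^2)$ passes | | 4.1 |
| | $\Delta^{\beta/2}/6$, large $\Delta$ | | $\mathsf P$-hard | 6.1 |
| | $\Delta^{(1-\gamma)\beta/2}$ | | $n^{\Omega(\gamma)}$ passes | 7.2 |
| | constant | $\widetilde O(N)$ passes | $\widetilde\Omega(N)$ passes | 4.1, 7.2 |
| $p=q=1$, $O(N)$-bit data | from $2$ to $n$ | $\widetilde O(N)$ passes | $\widetilde\Omega(N)$ passes | 4.1, 8.1 |
| any $p\le q$ | $e^{4\varepsilon}$ | $\widetilde O(mN)$ operations | | 4.3 |

Table 1. Pass bounds are for $\widetilde O(n)$ bits of memory. Upper bounds assume that an $e^\varepsilon$-scaling exists, with $\varepsilon$ small enough for the factor sought, and with diameter at most $N$ wherever $N$ appears. The bounds $\widetilde\Omega(N)$ hold for $N=\widetilde\Theta(n^\gamma)$, for any fixed $0<\gamma<1/4$.

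Thus, in this range of $N$, a low-memory method that saves a power of $N$ must use both that the exponents are equal and that the numbers are short. We prove no lower bound when both conditions hold, which is the default setting of [2]. Our lower bounds concern passes and parallel depth, and do not constrain sequential time.

**Our Approaches.** When $p=q=1$, an entry contributes the same amount to its row and to its column. One line can therefore control another without feedback only if its target is much larger, and a long chain of control needs exponentially large targets.

When $p<q$, this conservation fails. A constant $k\times k$ block whose rows have $\ell_p$ norm $1$ has columns of $\ell_q$ norm only $k^{-\beta}$. Its columns control its rows while carrying almost no load. We use such blocks as amplifiers in a monotone circuit, with rows acting as OR gates and columns as AND gates.

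An error $\alpha$ on every line reduces the amplification by $\alpha^2$, which suggests the threshold $\Delta^{\beta/2}$. A volume-growth argument shows that no instance can force a large diameter above this threshold.

### 1.3 Roadmap

Section 2 fixes notation, Section 3 bounds the scaling parameters, and Section 4 gives the algorithms. Section 5 turns circuits into matrices. Sections 6, 7 and 8 derive the three lower bounds, and Section 9 discusses precision. The longer proofs are in the appendix.

## 2 Notations and Preliminaries

We assume that $A$ has no zero line, and that its nonzero entries and all targets lie in $[1/W,W]$ for some $W\ge2$. The data are *polynomial* if $W\le\mathsf{poly}(n)$. Throughout, $\varepsilon\in(0,1]$, $N\ge1$, and $\|\cdot\|$ is the $\ell_\infty$ norm. Products and inequalities of vectors are coordinatewise. Constants may depend on $p$ and $q$. A tilde hides polylogarithmic factors in $n$, $N$ and $1/\varepsilon$.

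A *streaming algorithm* knows the targets and reads the nonzero entries in an adversarial order, once per *pass*. It keeps its output in memory and may fail with probability $1/3$.

Define $T:\mathbb R^n\to\mathbb R^n$ on rows $i$ and columns $j$ by
$$T_i(x)=\frac1p\log\sum_j (A_{ij}/r_i)^pe^{pv_j},\qquad T_j(x)=-\frac1q\log\sum_i (A_{ij}/c_j)^qe^{-qu_i}.$$
Put $F(x)=x-T(x)$, and $F_\mu(x)=F(x)+\mu x$ for $\mu>0$. Then
$$F_i(x)=\log\frac{r_i}{\|B(x)_{i\cdot}\|_p},\qquad F_j(x)=\log\frac{\|B(x)_{\cdot j}\|_q}{c_j}.$$
So $x$ is an $\alpha$-scaling exactly when $\|F(x)\|\le\log\alpha$.

The Jacobian $\mathbf P(x)$ of $T$ is a row-stochastic matrix with $2m$ nonzeros. Hence $T$ is $1$-Lipschitz and $F$ is $2$-Lipschitz. Damping such a map is standard in nonlinear Perron–Frobenius theory [16].

**Proposition 2.1.** *The map $F_\mu$ has a unique zero $x_\mu$. It satisfies $F(x_\mu)=-\mu x_\mu$, and $\mu\|y-x_\mu\|\le\|F_\mu(y)\|$ for every $y$.*

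*Proof.* The zeros are the fixed points of the contraction $T/(1+\mu)$. For the inequality, take norms in $(1+\mu)(y-x_\mu)=F_\mu(y)+T(y)-T(x_\mu)$. □

## 3 Bounds on Scaling Parameters

The gap-closing argument of [2, Lemma C.1] does not need equal exponents.

**Lemma 3.1** (diameter bound). *If an $e^\varepsilon$-scaling exists, then there is an $e^{2\varepsilon}$-scaling of diameter $O(n\log(nW/\varepsilon))$.*

*Proof.* Let $\Gamma=\log(6nW^2/\varepsilon)$. Every entry of the scaled matrix is at most $eW$, so $v_j-u_i<\Gamma$ whenever $A_{ij}>0$. Sort the $n$ coordinates, shrink every consecutive gap larger than $\Gamma$ to $\Gamma$, and translate the smallest coordinate to $0$.

An entry changes only if a shrunken gap separates $v_j$ from $u_i$. In that case $v_j<u_i$, and the entry increases to at most $We^{-\Gamma}$. So each line norm, which was at least $1/(eW)$, increases by at most $\varepsilon/(6W)$. □

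**Lemma 3.2.** *If an $e^\varepsilon$-scaling of diameter at most $N$ exists, then $\|x_\mu\|\le3N$ for all $\mu\ge\varepsilon/N$. In particular, $\|F(x_{\varepsilon/N})\|\le3\varepsilon$.*

*Proof.* Proposition 2.1, applied to that scaling, gives $\|x_\mu\|\le 2N+\varepsilon/\mu$. □

If we accept an extra factor $\Delta^{\beta/2}$, the dependence on $N$ disappears.

**Lemma 3.3** (above the threshold). *Suppose that an $e^\varepsilon$-scaling exists. Let $\Gamma=\log(2nW^4/\varepsilon)$ and $\mu=\varepsilon^2/(4p\Gamma^2)$. Then*
$$\|F(x_\mu)\|=\mu\|x_\mu\|\le\tfrac\beta2\log\Delta+3\varepsilon .$$

The proof is in Appendix A.

## 4 First- and Second-Order Methods

### 4.1 A Damped RAS Method

The method `DampedRAS` starts at $x=0$ and repeats $x\leftarrow T(x)/(1+\mu)$. An iteration takes one pass and stores $O(n)$ numbers. In parallel, it takes $O(m)$ operations and logarithmic depth.

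**Theorem 4.1** (`DampedRAS`).

*(a) If an $e^\varepsilon$-scaling of diameter at most $N$ exists, then `DampedRAS`, given $N$, finds an $e^{4\varepsilon}$-scaling in $\widetilde O(N/\varepsilon)$ iterations.*

*(b) If the data are polynomial and an $e^\varepsilon$-scaling of any diameter exists, then it finds an $e^{4\varepsilon}\Delta^{\beta/2}$-scaling in $\widetilde O(1/\varepsilon^2)$ iterations.*

*Proof.* Take $\mu=\varepsilon/N$ for (a), and $\mu$ as in Lemma 3.3 for (b). After $t$ iterations, $\|x-x_\mu\|\le(1+\mu)^{-t}\|x_\mu\|$. By Lemmas 3.2 and 3.3, this is at most $\varepsilon/4$ for some $t=\widetilde O(1/\mu)$. The same lemmas bound $\|F(x_\mu)\|$, and $F$ is $2$-Lipschitz. □

### 4.2 Newton's Method Without an Objective

**High-Level Intuition.** The second-order methods of [2, 8] measure progress by a convex function whose Hessian is a Laplacian. Our Jacobian
$$\mathbf M=\mathbf M_\mu(x)=(1+\mu)\mathbf I-\mathbf P(x)$$
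comes from a Markov chain that need not be reversible, so we need another measure. We have $\mathbf M^{-1}\ge0$ entrywise and $\mathbf M^{-1}\mathbb 1=\mathbb 1/\mu$. Define
$$\eta_\mu(x)=\big\|\mathbf M_\mu(x)^{-1}|F_\mu(x)|\big\| .$$

The error of a Newton step is bounded by a one-step variance of the chain, and $\mathbf M^{-1}$ adds up these variances along a trajectory. The sum has a bound independent of $\mu$, as in the total-variance bounds for Markov decision processes [5].

**Lemma 4.2** (quadratic convergence). *Suppose that $\|\mathbf M\delta+F_\mu(x)\|\le\mu\xi$ and $\bar\eta=\eta_\mu(x)+\xi\le1/(8q)$. Then*
$$\|\delta\|\le\bar\eta\qquad\text{and}\qquad\eta_\mu(x+\delta)\le8q\bar\eta^2+\xi .$$

We follow $x_\mu$ as $\mu$ decreases, as is done for convex losses in [18].

**Algorithm** `PathNewton`$(A,r,c,N,\varepsilon)$

1. Set $x=0$, $\mu=384qN$, $\lambda=1/(1024qN)$ and $\xi=\varepsilon/(1000q)$.
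2. Repeat $\Theta(N\log(2N/\varepsilon))$ times:
   - set $\mu\leftarrow\max\{(1-\lambda)\mu,\ \varepsilon/N\}$;
   - find $\delta$ with $\|\mathbf M_\mu(x)\delta+F_\mu(x)\|\le\mu\xi$, and set $x\leftarrow x+\delta$.
3. Return $x$.

**Theorem 4.3** (`PathNewton`). *If an $e^\varepsilon$-scaling of diameter at most $N$ exists, then `PathNewton` returns an $e^{4\varepsilon}$-scaling. With high probability it uses $\widetilde O(mN)$ arithmetic operations.*

Both proofs are in Appendix B. For polynomial data, Lemma 3.1 allows $N=\widetilde O(n)$ after doubling $\varepsilon$, which gives $\widetilde O(mn)$ operations.

## 5 A Lower-Bound Framework

**Definition 5.1.** A *system* consists of *gates* and *terms*. A term $\tau$ has a *head* gate $g(\tau)$ and a nonempty *body* $S_\tau$ of other gates. Each gate heads at most two terms. A *schedule of length $H$* gives each gate a number $z_g\in\{1,\dots,H\}$ such that
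$$z_{g(\tau)}>\min_{h\in S_\tau}z_h\quad\text{for every term }\tau .$$

These are AND/OR precedence constraints in the sense of [19].

**The Matrix of a System.** Fix a block size $k$. A gate $g$ receives $k$ rows, each with target $r_g\ge1$. A term $\tau$ receives $k$ columns, each with target $c_\tau$. The $k\times k$ block in position $(g,\tau)$ is

- the all-ones matrix if $g=g(\tau)$;
- the identity matrix if $g\in S_\tau$;
- zero otherwise.

Each application adds *ground columns*, and possibly *ground rows* that are nonzero only in ground columns. We require that every row of $g$, restricted to the ground columns, has the same $\ell_p$ norm $b_g\ge1$.

### 5.1 From Schedules to Scalings

**Lemma 5.2.** *Suppose that the system has a schedule of length $H$, that $c_\tau\le\kappa r_{g(\tau)}$ for all $\tau$, and that*
$$\sum_{\tau:\,g\in S_\tau}c_\tau\le r_g/2\quad\text{for every gate }g.\tag{5.1}$$
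*Set $v=0$ on the ground columns. Then the gate rows and term columns can all meet their targets exactly, using coordinates of size $O(H\log(2+k\kappa)+\log(nW))$.*

*Proof.* Give all rows of $g$ a common value $e^{u}=U_g$. The columns of $\tau$ meet their target when $e^v$ equals
$$V_\tau(U)=c_\tau\Big(kU_{g(\tau)}^{-q}+\sum_{h\in S_\tau}U_h^{-q}\Big)^{-1/q}\le c_\tau\min_{h\in S_\tau}U_h .$$
The rows then meet theirs if $U=\Phi(U)$, where
$$\Phi_g(U)=\frac1{r_g}\Big(b_g^p+k\sum_{\tau:\,g(\tau)=g}V_\tau(U)^p+\sum_{\tau:\,g\in S_\tau}V_\tau(U)^p\Big)^{1/p}.$$
The map $\Phi$ is continuous and order-preserving, and $\Phi_g\ge1/r_g$.

Let $b=\max_g b_g\le nW$, $\Lambda=2+4k\kappa$, and $\overline U_g=b\Lambda^{z_g}$. The schedule gives $V_\tau(\overline U)\le\kappa r_g\overline U_g/\Lambda$ when $g(\tau)=g$. Also $b\le r_g\overline U_g/\Lambda$. Bounding the $\ell_p$ norm by the $\ell_1$ norm and using (5.1), we get
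$$\Phi_g(\overline U)\le\Big(\frac{1+2k\kappa}{\Lambda}+\frac12\Big)\overline U_g=\overline U_g .$$

The iterates of $\Phi$ from $\overline U$ therefore decrease to a fixed point with $1/r_g\le U_g\le b\Lambda^H$. Finally, $V_\tau$ lies between $c_\tau\min_gU_g/n$ and $c_\tau\max_gU_g$. □

### 5.2 The Amplifier

The converse must handle scalings that are only approximate and that vary within a block.

**Lemma 5.3** (amplifier). *Let $c_\tau=r_{g(\tau)}/4$ and $\alpha=k^{\beta/2}/3$. Given an $\alpha$-scaling, let $U_g$ be the minimum of $e^{u_i}$ over the rows of $g$. Then*
$$U_{g(\tau)}\ge(k/|S_\tau|)^{1/q}\min_{h\in S_\tau}U_h .$$

*Proof.* Write $r=r_{g(\tau)}$. Choose the column $j$ of $\tau$ for which $V=e^{v_j}$ is smallest. Each row $i$ of $g(\tau)$ contains $k$ entries of size at least $Ve^{-u_i}$. Hence
$$Ve^{-u_i}\le\alpha rk^{-1/p}.\tag{5.2}$$

The $k$ entries of column $j$ in these rows thus have $\ell_q$ norm at most $\alpha rk^{-\beta}=r/(9\alpha)$. The whole column has norm at least $r/(4\alpha)$. So its other $|S_\tau|$ entries have norm at least $r/(9\alpha)$, which gives
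$$|S_\tau|^{1/q}\,V\big/\min_{h\in S_\tau}U_h\ \ge\ r/(9\alpha).$$
Combine this with (5.2) and use $9\alpha^2=k^{1/p-1/q}$. □

### 5.3 From Circuits to Systems

A *circuit of depth $D$* is a system whose gates have levels $\mathrm{lev}(g)\in\{0,\dots,D\}$, with every body lying strictly below its head. One gate $\top$, at level $0$, is true. Any other gate is true exactly when it heads a term whose whole body is true. A gate $o\ne\top$ is the output.

We modify a circuit in two steps. First, add a *feedback term* with head $\top$ and body $\{o\}$. Choose an integer $t\ge0$ such that every body now has size at most $2^{t+1}$ and every gate lies in at most $2^{t+1}$ bodies.

Second, replace each gate $g$ by a chain $g_0,\dots,g_t$. The gate $g_0$ heads the old terms of $g$, and $g_t$ replaces $g$ in all bodies. For $i<t$, the gate $g_{i+1}$ heads one new term with body $\{g_i\}$. Set
$$r_{g_i}=4\cdot2^i,\qquad c_\tau=r_{g(\tau)}/4 .$$

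**Proposition 5.4.** *Let $k\ge3$. If the output is false, then Lemma 5.2 applies to the modified system with $\kappa=1/4$ and $H=(t+1)(2D+2)$. If the output is true, then its matrix has no $(k^{\beta/2}/3)$-scaling, whatever the ground lines are.*

*Proof.* For $i<t$, the gate $g_i$ lies in one body, whose term has target $2^{i+1}$. The gate $g_t$ lies in at most $2^{t+1}$ bodies, whose terms have target $1$. So (5.1) holds.

Suppose that $o$ is false. Put $z_g=\mathrm{lev}(g)+1$ for false gates and $z_g=\mathrm{lev}(g)+D+2$ for true gates. This satisfies every original term with a true head. A term with a false head has a false gate of lower level in its body, so it is satisfied too. The feedback term is satisfied because $o$ is false. Hence $z_{g_i}=(t+1)(z_g-1)+i+1$ is a schedule of the modified system.

Suppose that $o$ is true and that a $(k^{\beta/2}/3)$-scaling exists. Among the true gates, choose $g$ with $U_{g_t}$ smallest. It heads a term with an all-true body; for $\top$, this is the feedback term. Applying Lemma 5.3 to this term and then along the chain of $g$ gives
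$$U_{g_t}\ge(k/2)^{(t+1)/q}\,U_{g_t}>U_{g_t},$$
a contradiction. □

## 6 Lower Bound 1: via Circuit Evaluation

**Theorem 6.1.** *Fix $p<q$, $\varepsilon>0$, and any $\Delta\ge\Delta_0(p,q,\varepsilon)$. Consider $0/1$ matrices with at most $\Delta$ ones per line, all row targets $4$ and all column targets $1$. It is $\mathsf P$-hard, under logspace reductions, to distinguish those that have a $(1+\varepsilon)$-scaling from those that have no $(\Delta^{\beta/2}/6)$-scaling.*

*Proof.* Evaluating monotone circuits with fan-in and fan-out at most two is $\mathsf P$-complete [11]. An AND gate heads one term, an OR gate heads two, and a false input heads none. Feed the true inputs from $\top$ through a binary tree. We may assume that the output feeds no gate. Apply Proposition 5.4 with $t=0$ and $k=\lfloor\Delta/3\rfloor$.

To define the ground lines, choose a constant integer $n_0$ such that $a=4^{-q}n_0^{q/p}\ge2/\varepsilon$. Give each gate row its own all-ones block of $\lceil a\rceil$ ground rows and $n_0$ ground columns. The gate row also has ones in these $n_0$ columns. Every line has at most $\max\{2k+2+n_0,\ \lceil a\rceil+1\}$ ones, which is at most $\Delta$ for large $\Delta$. The construction is local and runs in logarithmic space.

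If the output is true, there is no $(k^{\beta/2}/3)$-scaling. Since $k\ge\Delta/4$ and $\beta<1$, we have $k^{\beta/2}/3\ge\Delta^{\beta/2}/6$.

If the output is false, use Lemma 5.2 and then normalize the ground rows exactly. A ground column now has $\lceil a\rceil$ entries equal to $4n_0^{-1/p}=a^{-1/q}$, and one further entry that is no larger. The $q$-th power of its norm lies in $[1,1+2/a]$. All other lines are exact, so this is a $(1+\varepsilon)$-scaling. □

A proposed scaling can be checked in parallel. So, unless $\mathsf{NC}=\mathsf P$, the factor in Theorem 4.1(b) is optimal up to a constant among algorithms with polylogarithmic depth and polynomial work. The diameter jumps at the same threshold, unconditionally.

**Corollary 6.2.** *The class of matrices in Theorem 6.1 contains arbitrarily large instances that have a $(1+\varepsilon)$-scaling, but in which every $(\Delta^{\beta/2}/6)$-scaling has diameter $\Omega(n)$.*

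*Proof.* Use a path of gates without feedback, with the same targets and ground lines. It has a schedule, so it has a $(1+\varepsilon)$-scaling as above. By Lemma 5.3, $U_g$ grows by a factor of at least $k^{1/q}$ at each of $\Omega(n)$ steps. □

For comparison, Lemma 3.3 gives an $e^{3\varepsilon}\Delta^{\beta/2}$-scaling of these matrices with diameter $O(\log^2n)$.

## 7 Lower Bound 2: via Pointer Chasing

In $L$-step *pointer chasing*, Alice and Bob hold functions $f_A,f_B:[M]\to[M]$. Starting from $1$, they apply $f_A$ and $f_B$ alternately, $L$ times in all, and must find the parity of the result. Mao, Yang and Zhang [17, Corollary 1.3] proved that every randomized protocol with $L-1$ rounds and error at most $1/3$, in which Alice speaks first, communicates $\Omega(M/L+L)$ bits.

We need circuits with far fewer gates than there are pointers, so we store the functions in the wires.

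**Lemma 7.1.** *Let $w=2^\ell\ge4$. Then $L$-step pointer chasing on $M=w^2$ pointers is computed by a circuit with $\Theta(Lw\ell)$ gates and depth $O(L\ell)$, in which body sizes and the number of bodies containing a gate are $O(w\ell)$. The gates, levels, terms and heads do not depend on $f_A$ or $f_B$. Each body depends on at most one of them.*

*Proof.* Write a pointer in binary as $(a,b)\in\{0,1\}^\ell\times\{0,1\}^\ell$. Represent it by $4\ell$ gates that state "bit $i$ equals $\sigma$". For the first pointer, these gates are copies of $\top$ or have no terms. To apply a function $f$, build the following gates.

1. One true gate, the OR of the two gates for the first bit.
2. For every $a'$ and $b'$, the gates $[a\ne a']$ and $[b\ne b']$. Each is a chain of $\ell-1$ binary ORs.
3. For every $b',i,\sigma$, a gate $Q_{b',i,\sigma}$ with a single term. Its body contains the gate from step 1 and every $[a\ne a']$ with $f(a',b')_i\ne\sigma$. This gate is true exactly when $f(a,b')_i=\sigma$.
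4. For every $i,\sigma$, the AND over all $b'$ of the gates $Q_{b',i,\sigma}\vee[b\ne b']$. This gate is true exactly when $f(a,b)_i=\sigma$.

Only the bodies in step 3 depend on $f$. Concatenate $L$ such stages, and output the gate for the parity of the last pointer. □

Consider a matrix built from this circuit as in Section 5. Alice can stream the fixed entries and those that depend on $f_A$, and Bob can stream the rest. Each pass costs two messages, each holding the memory state. Therefore, for $L\ge3$ and large $w\ge L^2$:

> $(\ast)$ A streaming algorithm that determines the output of the circuit in fewer than $L/2$ passes uses $\Omega(w^2/L^2)$ bits.

**Theorem 7.2.** *Fix $p<q$. Consider $0/1$ matrices with polynomially bounded integer targets. Suppose that a streaming algorithm distinguishes those that have a $(1+1/n)$-scaling of diameter at most $N$ from those that have no $\alpha$-scaling. The following hold for infinitely many $n$.*

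*(a) For constants $\alpha>1$ and $\gamma\in(0,1/4)$, and some $N=\widetilde\Theta(n^\gamma)$, it needs $\widetilde\Omega(N)$ passes or $\widetilde\Omega(n^2/N^4)$ bits.*

*(b) For a constant $\gamma\in(0,1)$, some $N,\Delta\le n$, and $\alpha=\Delta^{(1-\gamma)\beta/2}$, it needs $n^{\Omega(\gamma)}$ passes or $n^{1+\Omega(\gamma)}$ bits.*

*Proof.* Apply Proposition 5.4 to the circuit of Lemma 7.1, with $2^t=\Theta(w\ell)$ and $3\le k\le w$. Give each row of a gate $g$ its own ground column and ground row, both with target $nr_g$. The ground column has ones in these two rows. Then
$$n=\Theta(Lkw\log^2w),\qquad\Delta=O(w\log w),$$
and all targets are integers of size $O(n^2)$.

If the output is true, there is no $(k^{\beta/2}/3)$-scaling. If it is false, use Lemma 5.2 and normalize the ground rows. Each ground column then has norm in $[nr_g,(n+1)r_g]$. This is a $(1+1/n)$-scaling of diameter at most some $N=\Theta(L\log^3n)$. So $(\ast)$ applies whenever $\alpha\le k^{\beta/2}/3$.

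For (a), take $k=\lceil(3\alpha)^{2/\beta}\rceil$ and $L=\lfloor w^{\gamma/(1-\gamma)}\rfloor$. Then $n=\widetilde\Theta(Lw)$, $L=\widetilde\Theta(n^\gamma)$, and $w^2/L^2=\widetilde\Omega(n^2/N^4)$.

For (b), take $k=\lceil w^{1-\gamma/2}\rceil$ and $L=\lfloor w^{\gamma/8}\rfloor$. For large $w$ we have $k^{\beta/2}/3\ge\Delta^{(1-\gamma)\beta/2}$ and $n\le w^2$. Moreover, $w^2/L^2=\widetilde\Omega(nw^{\gamma/8})$. □

The same bounds hold for finding an $(\alpha/2)$-scaling, when $\alpha>2$, under the promise that the first case holds. Indeed, one more pass and $\widetilde O(n)$ more bits suffice to check the answer.

## 8 Lower Bound 3: via Long Marginals

We now return to ordinary row and column sums. The analysis in [2] assumes polynomial data, and its Footnote 9 notes that the cost grows linearly with the bit length of the entries. If the marginals may be long as well, they can take the place of the amplifier.

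**Theorem 8.1.** *Let $p=q=1$ and fix $\gamma\in(0,1/4)$. For infinitely many $n$ there is $N=\widetilde\Theta(n^\gamma)$ with the following property. Consider instances whose entries and targets are $O(N)$-bit integers, and which have an exact scaling of diameter at most $N$. A streaming algorithm that finds even an $n$-scaling of these instances needs $\widetilde\Omega(N)$ passes or $\widetilde\Omega(n^2/N^4)$ bits.*

The proof is in Appendix C. For $\varepsilon\le1/2$, an $\varepsilon$-approximation in the sense of [2, Definition 2.1] is a $2$-scaling, so the theorem covers that notion too. The iteration count in Theorem 4.1(a) does not depend on $W$, and so it matches this bound.

## 9 Discussion on Numerical Issues

The lower bounds count bits and make no assumption about arithmetic. Theorem 4.3 counts exact operations, including $\exp$ and $\log$.

`DampedRAS` can be run with short numbers. It iterates a contraction with factor $1/(1+\mu)$, where $\mu\le1$. An additive error of $\mu\varepsilon/10$ per iteration therefore moves the result by at most $\varepsilon/5$, which the proof of Theorem 4.1 allows.

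Each coordinate of $T$ is a multiple of the logarithm of a sum of positive numbers. That sum can be accumulated in floating point with $O(\log(nN/\varepsilon)+\log\log(2W))$ bits. So $\widetilde O(n)$ bits suffice for all the pass upper bounds in Table 1, including the one for $O(N)$-bit data.

# Appendix

## A Missing Details for Section 3

*Proof of Lemma 3.3.* Let $\rho=\Delta^{p\beta}$ and $\theta=\frac\beta2\log\Delta+2\varepsilon$, so that $e^{2p\theta}=\rho e^{4p\varepsilon}$. We must show that $\|x_\mu\|\le(\theta+\varepsilon)/\mu$.

For a set $S$ of rows or of columns, let $\mathrm{vol}(S)$ be the sum of the $p$-th powers of its targets. Let $\partial S$ be the set of lines that cross $S$ at a nonzero entry. The *mass* of a line is the sum of the $p$-th powers of its scaled entries. By Hölder's inequality, a column of $\ell_q$ norm $s$ has mass in $[s^p,\rho s^p]$.

The total mass of $S$ is at most that of $\partial S$. Applying this to the given $e^\varepsilon$-scaling yields, for all column sets $C$ and row sets $R$,
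$$\mathrm{vol}(C)\le e^{2p\varepsilon}\mathrm{vol}(\partial C),\qquad\mathrm{vol}(R)\le\rho e^{2p\varepsilon}\mathrm{vol}(\partial R).\tag{A.1}$$

From now on consider the scaling $x_\mu=(u,v)$. Proposition 2.1 gives $\|F(x_\mu)\|\le\|F(0)\|\le\log(nW^2)$, so every scaled entry is at most $nW^3$. The choice of $\Gamma$ now gives two facts.

1. If $A_{ij}>0$, then $v_j\le u_i+\Gamma$.
2. Entries with $v_j<u_i-\Gamma$ are at most $\varepsilon/(2nW^3)$. Their total mass in any line is thus at most $\varepsilon/2$ times the volume of that line.

**Large coordinates.** Suppose that some coordinate exceeds $(\theta+\varepsilon)/\mu$. Let $R_t=\{i:u_i\ge t\}$ and $C_t=\{j:v_j\ge t\}$. Recall that $F(x_\mu)=-\mu x_\mu$. So for $t\ge\theta/\mu$, each row in $R_t$ has mass at least $e^{p\theta}$ times its volume, and each column in $C_t$ has mass at most $\rho e^{-p\theta}$ times its volume.

Let $t\ge\theta/\mu+\Gamma$. By fact 2, all but an $\varepsilon/2$ fraction of the mass of $R_t$ lies in $C_{t-\Gamma}$. By fact 1, $\partial C_{t-\Gamma}\subseteq R_{t-2\Gamma}$. With (A.1), this gives
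$$(1-\tfrac\varepsilon2)e^{p\theta}\mathrm{vol}(R_t)\le\rho e^{-p\theta}\mathrm{vol}(C_{t-\Gamma})\le\rho e^{-p\theta+2p\varepsilon}\mathrm{vol}(R_{t-2\Gamma}).$$
Since $1-\varepsilon/2\ge e^{-\varepsilon}$, we obtain $\mathrm{vol}(R_{t-2\Gamma})\ge e^\varepsilon\,\mathrm{vol}(R_t)$.

By fact 1, $R_t$ is nonempty at $t=(\theta+\varepsilon)/\mu-\Gamma$. Starting there, we can apply the growth bound $\lfloor\varepsilon/(2\mu\Gamma)\rfloor=\lfloor2p\Gamma/\varepsilon\rfloor$ times. The volume grows by a factor of at least $e^{2p\Gamma-1}>e^{p\Gamma}\ge nW^{2p}$. This is impossible, because nonempty sets have volume in $[W^{-p},nW^p]$.

**Small coordinates.** Suppose that some coordinate is below $-(\theta+\varepsilon)/\mu$. Let $R^t=\{i:u_i\le-t\}$ and $C^t=\{j:v_j\le-t\}$. For $t\ge\theta/\mu$, columns in $C^t$ have mass at least $e^{p\theta}$ times their volume, and rows in $R^t$ have mass at most $e^{-p\theta}$ times theirs. For $t\ge\theta/\mu+\Gamma$, the two facts and the second half of (A.1) give
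$$(1-\tfrac\varepsilon2)e^{p\theta}\mathrm{vol}(C^t)\le e^{-p\theta}\mathrm{vol}(R^{t-\Gamma})\le\rho e^{-p\theta+2p\varepsilon}\mathrm{vol}(C^{t-2\Gamma}).$$
By fact 1, $C^t$ is nonempty at $t=(\theta+\varepsilon)/\mu-\Gamma$, and we reach the same contradiction. □

## B Missing Details for Section 4

### B.1 Proof of Lemma 4.2

We may assume $\bar\eta>0$. Write $\mathbf P=\mathbf P(x)$ and $\mathrm{Var}(y)=\mathbf P(y^2)-(\mathbf Py)^2$. Expanding the definitions gives, for every vector $y$,
$$2y\cdot\mathbf My-\mathbf M(y^2)=\mathrm{Var}(y)+(y-\mathbf Py)^2+\mu y^2\ \ge\ \mathrm{Var}(y).\tag{B.1}$$
The hypothesis gives $|\delta|\le\mathbf M^{-1}|\mathbf M\delta|\le\bar\eta\mathbb 1$, which is the first claim.

**The new residual.** Let $\mathbf P_t=\mathbf P(x+t\delta)$ for $t\in[0,1]$. Row $a$ of $\mathbf P_t$ is proportional to $(\mathbf P_{ab}e^{s_at\delta_b})_b$, where $s_a\in\{p,-q\}$. Hence $\mathbf P_t\le e^{2q\bar\eta}\mathbf P\le2\mathbf P$. Variances under $\mathbf P_t$ are therefore at most twice those under $\mathbf P$.

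The derivative of $(\mathbf P_ty)_a$ is $s_a$ times the covariance of $\delta$ and $y$ under row $a$ of $\mathbf P_t$. By Cauchy–Schwarz,
$$\Big|\frac{d}{dt}\mathbf P_ty\Big|\le2q\sqrt{\mathrm{Var}(\delta)\,\mathrm{Var}(y)}.\tag{B.2}$$
Taking $y=\delta$ bounds the second derivative of $T(x+t\delta)$. Taylor's formula then gives
$$|F_\mu(x+\delta)|\le q\,\mathrm{Var}(\delta)+\mu\xi\mathbb 1.\tag{B.3}$$

**The old Jacobian.** Put $\phi=\mathbf M^{-1}\mathrm{Var}(\delta)$ and $\omega=2\bar\eta^2$. Applying $\mathbf M^{-1}$ to (B.1) with $y=\delta$ gives
$$0\le\phi\le2\|\delta\|\,\mathbf M^{-1}|\mathbf M\delta|\le\omega\mathbb 1 .$$

**The new Jacobian.** We need a similar bound for $\mathbf M^+=\mathbf M_\mu(x+\delta)$. Let $\psi=\phi-\phi^2/(4\omega)$. By (B.1) with $y=\phi$,
$$\mathbf M\psi\ge\tfrac12\mathrm{Var}(\delta)+\frac{\mathrm{Var}(\phi)}{4\omega}.$$
The function $s\mapsto s-s^2/(4\omega)$ is $1$-Lipschitz on $[0,\omega]$, so $\mathrm{Var}(\psi)\le\mathrm{Var}(\phi)$. By (B.2) and the AM–GM inequality,
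$$\mathbf M^+\psi\ \ge\ \mathbf M\psi-2q\sqrt{\mathrm{Var}(\delta)\mathrm{Var}(\phi)}\ \ge\ \big(\tfrac12-4q^2\omega\big)\mathrm{Var}(\delta)\ \ge\ \tfrac14\mathrm{Var}(\delta).$$
Thus $(\mathbf M^+)^{-1}\mathrm{Var}(\delta)\le4\psi\le8\bar\eta^2\mathbb 1$. Applying $(\mathbf M^+)^{-1}$ to (B.3) finishes the proof. □

### B.2 Proof of Theorem 4.3

If $\eta_\mu(x)\le1/(16q)$, then by Lemma 4.2 exact Newton steps from $x$ at least halve $\eta_\mu$ each time. Their total length is at most $2\eta_\mu(x)$. Since $\mathbf M^{-1}\ge\mathbf I/(1+\mu)$, we have $\|F_\mu\|\le(1+\mu)\eta_\mu$, so their limit is $x_\mu$. Hence
$$\eta_\mu(x)\le1/(16q)\quad\Longrightarrow\quad\|x-x_\mu\|\le2\eta_\mu(x).\tag{B.4}$$

**The invariant.** We claim that $\eta_\mu(x)\le1/(128q)$ between iterations. This holds initially, because $\|F(0)\|\le\varepsilon+2N\le3N$. While it holds, (B.4) and Lemma 3.2 give $\|x\|\le4N$.

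Let the parameter change to $\mu'=(1-\lambda')\mu$ with $0\le\lambda'\le\lambda$, and write $\mathbf M'=\mathbf M_{\mu'}(x)$. Then
$$(\mathbf M')^{-1}=\mathbf M^{-1}+\lambda'\mu(\mathbf M')^{-1}\mathbf M^{-1},\qquad|F_{\mu'}(x)|\le|F_\mu(x)|+\lambda'\mu|x| .$$
Since $(\mathbf M')^{-1}$ has $\ell_\infty$ operator norm $1/\mu'$, it follows that
$$\eta_{\mu'}(x)\le\frac{\eta_\mu(x)+4N\lambda}{1-\lambda}\le\frac1{80q}.$$
So Lemma 4.2 applies with $\bar\eta\le1/(64q)$. After the step, the new value of $\eta_{\mu'}$ is at most $\bar\eta/8+\xi\le1/(128q)$. This proves the claim.

**Accuracy.** After $O(N\log(2N/\varepsilon))$ iterations, $\mu=\varepsilon/N$. Each later iteration replaces $\eta$ by at most $(\eta+\xi)/8+\xi$. So $O(\log(2/\varepsilon))$ more iterations give $\eta\le\varepsilon/4$. By (B.4) and Lemma 3.2, $\|F(x)\|\le4\varepsilon$.

**Complexity.** We use [1, Theorem 2], with the solver of [7] as its subroutine. Let $\mathbf P\ge0$ have $O(m)$ nonzeros and spectral radius less than $s$. Let $K$ bound the $\ell_1$ and $\ell_\infty$ operator norms of $s(s\mathbf I-\mathbf P)^{-1}$. The theorem gives, with high probability, a solver for $s\mathbf I-\mathbf P$ with expected relative $\ell_2$ residual at most $\zeta$, in time $m\cdot\mathrm{polylog}(nK/\zeta)$.

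Here $s=1+\mu$, and we may take $K=n(1+\mu)/\mu$. The right-hand side has $\ell_2$ norm at most $\sqrt n(1+\mu)$, so $\zeta=1/\mathsf{poly}(nN/\varepsilon)$ suffices. We check the residual and repeat the solve if necessary. With high probability, each iteration thus costs $\widetilde O(m)$ operations. □

## C Missing Details for Section 8

*Proof of Theorem 8.1.* Take the circuit of Lemma 7.1, of depth $D=O(L\log w)$, without feedback or chains. Form its matrix with $k=1$, one ground column and no ground rows. Then $n=\Theta(Lw\log w)$. Let $K=2n^3$ and set
$$r_g=K^{2(D-\mathrm{lev}(g))},\qquad c_\tau=Kr_{g(\tau)}.$$
The ground column has entry $K^{4D+4}$ in row $\top$ and entry $1$ in all other rows. Its target is $\sum_gr_g-\sum_\tau c_\tau$.

**An exact scaling exists.** If $g\in S_\tau$, then $c_\tau\le r_g/K$. Therefore
$$\sum_{\tau:\,g\in S_\tau}c_\tau\le\frac{r_g}{2n^2}.\tag{C.1}$$
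Since bodies are nonempty, summing (C.1) over $g$ shows that the ground target is positive.

Apply Lemma 5.2 with the schedule $\mathrm{lev}+1$ and $\kappa=K$. All rows and term columns meet their targets. Since the row sums and column sums have the same total, the ground column meets its target too. The diameter and the bit lengths are at most some $N=\Theta(L\log^2n)$.

**Every $n$-scaling reveals the output.** Translate the scaling so that $v=0$ on the ground column. Write $U_g=e^{u_g}$, $V_\tau=e^{v_\tau}$ and $\underline U_\tau=\min_{h\in S_\tau}U_h$.

The entry of column $\tau$ in row $g(\tau)$ is at most $nr_{g(\tau)}\le c_\tau/(2n)$. Its other entries, at most $n$ in number, therefore sum to between $c_\tau/(2n)$ and $nc_\tau$. Hence
$$\frac{c_\tau}{2n^2}\,\underline U_\tau\le V_\tau\le nc_\tau\underline U_\tau.\tag{C.2}$$

For $g=g(\tau)$, the upper bound on row $g$ and (C.2) give $U_g\ge V_\tau/(nr_g)\ge\underline U_\tau$. Also $U_\top\ge K^{4D+4}/(nr_\top)\ge K^{2D+3}$. By induction on the level, every true gate has $U_g\ge K^{2D+3}$.

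Now let $g\ne\top$. By (C.1), the entries of row $g$ in the columns $\tau$ with $g\in S_\tau$ sum to at most $r_g/(2n)$. Its other entries must then sum to at least $r_g/(2n)$. By (C.2),
$$U_g\le\frac{2n}{r_g}\Big(1+\sum_{\tau:\,g(\tau)=g}V_\tau\Big)\le K^2\max\Big(\{1\}\cup\{\underline U_\tau:g(\tau)=g\}\Big).$$
Every term with a false head has a false gate in its body. By induction, every false gate has $U_g\le K^{2\,\mathrm{lev}(g)+2}\le K^{2D+2}$.

Thus $U_o$ determines the output. The theorem follows from $(\ast)$ with $L=\lfloor w^{\gamma/(1-\gamma)}\rfloor$. □
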